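# Unbiased Path Signatures from Irregularly Sampled Functional Data: Three Random Points for Every Two Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature methods for functional data begin by joining the recorded points with straight lines. The resulting bias does not average out over subjects, so guarantees for these methods require dense sampling. We show that the bias can be removed exactly when the sampling times are random, and we determine how many points this takes. Let $p\ge2$ be the truncation order and $j=\lfloor p/2\rfloor$. From the endpoints of a path and its values at $3j$ random times, we construct an estimator of the order-$p$ signature that is unbiased, with finite variance, for every path whose derivative lies in $L^4$. Neither the number $3j$ nor the exponent $4$ can be lowered. With $N$ points on a Lipschitz path, an unbiased estimator attains the optimal mean squared error $N^{-3}$, against $N^{-2}$ for interpolation. We also find the minimax rate for the expected signature of $n$ Lipschitz curves with at least two channels, for every $N$. Consistent estimation is impossible if $N<2j$. The rate is $n^{-j/(5j-N)}$, up to logarithms, if $2j\le N<3j$, and it is $n^{-1/2}$ if $N\ge3j$. The root-$n$ rate needs no knowledge of the sampling density. As an application, we recover the complete-data behavior of adaptively truncated signature logistic regression from sparsely observed curves.

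## 1 Introduction

Wearable sensors and clinical follow-up studies produce trajectories with several channels, recorded at times that vary between subjects. The useful information often lies in how the channels move relative to one another. In gait analysis, for example, it matters whether the force under one foot leads or lags the force under the other. The path signature (Chen, 1957; Friz and Victoir, 2010) encodes such relations as iterated integrals and supplies features for functional regression (Fermanian, 2022).

Zeng and Jiang (2025) use these features in the semi-parametric classifier
$$
\mathbb P(y=1\mid X,z)=\sigma\big(S_p(\widetilde X)^\top\beta+z^\top\gamma\big).\tag{1}
$$
Here $\sigma$ is the logistic function, $z$ holds scalar covariates, and $S_p(\widetilde X)$ is the order-$p$ signature of the time-augmented trajectory. They select $p$ by penalized empirical risk minimization. One of their main arguments for (1) is its tolerance of irregular sampling: they bound the change in risk by the error of linear interpolation, which vanishes as the grid is refined.

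Other analyses of discretized signatures also control the error through the mesh. These include the oracle inequality of Bleistein et al. (2023), the results on expected signatures of Lucchese et al. (2025) and Schenck (2026), and the convergence rates of Abi Jaber et al. (2026). For a class of Gaussian processes observed on a fixed mesh, Huber (2026) proves that no procedure removes the bias. None of these results gives consistency when each curve has a bounded number of observations.

Functional data analysis suggests that random times should allow more. Pooling subjects gives consistent estimates of mean functions (Cai and Yuan, 2011) and of functional linear models (Yan and Yao, 2026) from a few points per curve. Those targets involve values of the path, and one random evaluation estimates an integral $\int X_t\,dt$ without bias. Signatures involve derivatives, which are never observed. A path can make any number of loops between two recordings, and each loop changes its signature.

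This leaves three questions. Does the signature admit an unbiased estimator from finitely many random points? How many points does order $p$ require? What can be learned from fewer? We answer them for observations without measurement error, which is the setting of Zeng and Jiang.

1. **Exact unbiasedness.** An explicit estimator based on the endpoints and $3\lfloor p/2\rfloor$ random points is unbiased for $S_p$. Its variance is bounded in terms of $\|X'\|_{L^4}$ (Theorem 3.1).
2. **Optimal variance.** With $N$ points, an unbiased estimator has mean squared error of order $N^{-3}$. No estimator does better, and interpolation is worse by a factor of order $N$ (Theorem 3.2).
3. **Sharp thresholds.** We find the minimax exponent for the expected signature for every pair $(N,p)$. The root-$n$ rate holds exactly when $N\ge3\lfloor p/2\rfloor$, and it fails for every $N$ if $L^4$ is replaced by $L^\tau$ with $\tau<4$ (Theorems 3.3 and 3.4).
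4. **Unknown designs.** The ranks of the pooled sampling times can replace the sampling density. This yields a corrected risk for model (1) with the same first-order behavior as the complete-data risk (Theorem 3.5).

Several ingredients have precedents. Removing bias by randomizing over a sequence of refinements is the idea of Rhee and Glynn (2015). There the user chooses where to refine, whereas here the times are given and their number is bounded. Our refinement equation comes from the Margulis–Russo formula for Poisson processes (Last and Penrose, 2017). The variance bound at level two is related to the Menger curvature estimate for Lipschitz graphs of Melnikov and Verdera (1995). The order $N^{-3}$ is the classical one for randomized quadrature (Bakhvalov, 1959).

Section 2 recalls the facts about signatures that we use. Section 3 gives the estimators and theorems, Section 4 works through examples, and Section 5 discusses limitations. Complete proofs are in the appendices.

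## 2 A Brief Overview of Path Signatures

**Definition.** For an absolutely continuous path $x:[0,1]\to\mathbb R^d$, put
$$
S^k(x)=\int_{0<t_1<\dots<t_k<1}dx_{t_1}\otimes\dots\otimes dx_{t_k},\qquad S_p(x)=(1,S^1(x),\dots,S^p(x)).
$$
Products are taken in the truncated tensor algebra, and a superscript on a tensor denotes its level. Norms are Euclidean, so the norm of a product of homogeneous tensors is the product of their norms.

**Key Properties.** The first three facts are standard (Friz and Victoir, 2010).

- **Concatenation.** The signature of a concatenation is the product of the signatures. The segment from $x_s$ to $x_t$ has signature $\Gamma(s,t)=\exp(x_t-x_s)$.
- **Invariance and decay.** Reparametrization does not change the signature. A path of length at most $\Lambda$ satisfies $\|S^k\|\le\Lambda^k/k!$.
- **Products.** A product of coordinates of levels $k$ and $k'$ is a linear function of $S^{k+k'}$. In particular, the $j$-th power of the Lévy area $A=\frac12(S^{(1,2)}-S^{(2,1)})$ is a linear function of $S^{2j}$.
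- **Interpolation.** Let $x^\pi$ interpolate $x$ linearly on a partition $\pi$, and let $V_i$ be the length of $x$ on the $i$-th gap. Then
$$
\|S_p(x)-S_p(x^\pi)\|\le C\sum_iV_i^2\le C\,\mathrm{mesh}(\pi)\,\|x'\|_{L^2}^2,\tag{2}
$$
where $C$ depends on $p$ and the length of $x$. To see this, replace the pieces by their chords one at a time. A piece and its chord agree at levels $0$ and $1$, and differ by at most $2V_i^k/k!$ at level $k$.

## 3 The Methodology

### 3.1 The Model

Let $(X_i,z_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,z,y)$, where $X:[0,1]\to\mathbb R^{d-1}$, $z\in\mathbb R^q$ and $y\in\{0,1\}$. Write $\widetilde X_t=(X_t,t)$. We record $X_i$ at times $0$ and $1$ and at $N$ further known times $T_{i1},\dots,T_{iN}$. Unless stated otherwise, we assume the following.

**(A.1)** Almost surely, $X_0=0$, the path $X$ is $L$-Lipschitz, and $\|z\|\le B$.

**(A.2)** The times $T_{ik}$ are independent of the subjects and are i.i.d. with a density $f\ge f_0>0$ on $[0,1]$.

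Sections 3.2–3.4 take $f$ to be uniform, and Section 3.5 treats unknown $f$. Throughout, $n\ge2$, $p\ge2$, and
$$
j=\lfloor p/2\rfloor,\qquad m_k=3\lfloor k/2\rfloor .
$$
The positive constants $c,C,C_0$ may depend on $p,d,L$. In Section 3.5 they may also depend on $q,B,f_0$ and the radius $r$ introduced there.

### 3.2 Existence of an Unbiased Signature Estimator

Fix a path $x$ in $\mathbb R^d$ and let $U_1,U_2,\dots$ be independent draws from a law $\nu$ on a set $I$. We treat two designs together.

- *Continuous design.* Here $I=[0,1]$, $\nu$ is uniform, and we put $\kappa_\lambda=\lambda$.
- *Grid design.* Here $I=\{i/(M+1):0\le i\le M+1\}$, $\nu$ is uniform on the $M$ interior points, and $x$ is linear between grid points. We put $\kappa_\lambda=M(1-e^{-\lambda/M})$.

Inserting a point $u$ into the chord from $s$ to $t$ changes its signature by
$$
D(s,u,t)=\Gamma(s,u)\Gamma(u,t)-\Gamma(s,t).
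$$
This tensor vanishes at levels $0$ and $1$.

For $a\le b$ in $I$, define a set $\mathcal T(a,b)$ of at most four triples $(s,u,t)$. It is empty unless $a<U_2<b$. Otherwise $u=U_2$, the point $s$ is either $a$ or $U_1$, and the point $t$ is either $b$ or $U_3$. The choice $s=U_1$ is allowed only if $a<U_1<u$, and $t=U_3$ only if $u<U_3<b$. A triple receives the weight
$$
w_\lambda(s,t)=\kappa_\lambda^{\,\iota}\,e^{-\lambda\nu((s,t))},\qquad \iota=\mathbf 1\{s>a\}+\mathbf 1\{t<b\}.
$$
For $0\le\lambda\le\infty$, define by recursion on $k$
$$
\widehat S^k_\lambda(a,b)=\Gamma^k(a,b)+\sum_{(s,u,t)\in\mathcal T(a,b)}\ \sum_{\substack{i+l+i'=k\\ l\ge2}}\int_0^\lambda w_\mu(s,t)\,\widehat S^i_\mu(a,s)\otimes D^l(s,u,t)\otimes\widehat S^{i'}_\mu(t,b)\,d\mu .\tag{3}
$$
In the term $(i,l,i')$, the left factor is computed from the $m_i$ draws that follow $U_3$, and the right factor from the next $m_{i'}$ draws. Since $3+m_i+m_{i'}\le m_k$, level $k$ uses at most $m_k$ draws.

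**Theorem 3.1 (Unbiased Recovery).** *In either design, suppose that $\Lambda=\|x'\|_{L^4}<\infty$. For every $k\ge0$, the estimator $\widehat S^k=\widehat S^k_\infty(0,1)$ evaluates $x$ only at $0$, $1$ and $U_1,\dots,U_{m_k}$, and it satisfies*
$$
\mathbb E\,\widehat S^k=S^k(x),\qquad\big(\mathbb E\|\widehat S^k\|^2\big)^{1/2}\le2(4\Lambda)^k .
$$

**Remark.** The expectation is over the sampling times alone, so the theorem holds path by path. Averaging over subjects estimates $\mathbb ES_p(\widetilde X)$ and $\mathbb E[yS_p(\widetilde X)]$ at rate $n^{-1/2}$. With $6j$ points, two independent copies give an unbiased estimate of $S_pS_p^\top$. Thus the normal equations of a linear signature model with bounded response can be estimated at the same rate. The grid design describes a finite record whose entries are missing completely at random.

**Proof Sketch of Theorem 3.1.** Interpolate the path on an auxiliary Poisson set of intensity $\lambda$ and take the expected signature. As $\lambda$ runs from $0$ to $\infty$, this expectation moves from the signature of the chord to the true signature. Its derivative in $\lambda$ is an integral over three points, which (3) evaluates by Monte Carlo. A triple of width $h$ gets a total weight of order $h^{-3}$, so the Lipschitz bound $\|D\|\le Ch^2$ alone gives a divergent variance integral. We bound $\|D\|^2$ instead by $h^3$ times the gain in $\int\|(x^\pi)'\|^4$ caused by the insertion. These gains telescope.

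### 3.3 Optimal Variance

Averaging independent copies of (3) gives variance $O(N^{-1})$. It is better to interpolate on part of the sample and apply (3) inside the gaps.

**Theorem 3.2 (Optimal Variance).** *Let one $L$-Lipschitz path $X$ be observed at its endpoints and at $N\ge3j$ independent uniform times.*

1. *There is an estimator $\check S_p$ such that, for every such $X$,*
$$
\mathbb E\,\check S_p=S_p(\widetilde X),\qquad\mathbb E\|\check S_p-S_p(\widetilde X)\|^2\le CN^{-3}.
$$
2. *Every estimator, biased or not, has worst-case mean squared error at least $cN^{-3}$.*
3. *If $d\ge3$, there is an $X$ for which linear interpolation at any $N$ times has squared error at least $cN^{-2}$.*

**Proof Sketch of Theorem 3.2.** There are about $N$ gaps, and on each the signature differs from that of the chord by about $N^{-2}$. Interpolation omits these differences, which can add up to $N^{-1}$. Estimating them without bias leaves nearly uncorrelated errors, which add up to $N^{-3/2}$.

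### 3.4 The Minimal Number of Sampling Points

To measure what $N$ points per curve reveal about order $p$, define
$$
\mathfrak M(n,N)=\inf_{\widehat m}\ \sup_P\ \big(\mathbb E\|\widehat m-\mathbb E_PS_p(\widetilde X)\|^2\big)^{1/2}.
$$
The infimum is over all estimators, and the supremum is over all laws $P$ of $L$-Lipschitz paths starting at $0$.

**Theorem 3.3 (Minimax Rate for Every $N$).** *Let $d\ge3$, so that there are at least two channels besides time.*

1. *If $N<2j$, then $\mathfrak M(n,N)\ge c$. In fact, two laws with different expected signatures produce identically distributed data.*
2. *If $2j\le N<3j$, then*
$$
c\,(\log n)^{-j}\,n^{-j/(5j-N)}\le\mathfrak M(n,N)\le C\,(\log n)^{j}\,n^{-j/(5j-N)}.
$$
3. *If $N\ge3j$, then $cn^{-1/2}\le\mathfrak M(n,N)\le Cn^{-1/2}$.*

**Theorem 3.4 (Critical Integrability).** *Let $d\ge3$ and $2<\tau<4$, and replace the Lipschitz condition in $\mathfrak M$ by $\|X'\|_{L^\tau}\le L$. For every fixed $N$,*
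$$
\mathfrak M(n,N)\ge c_{N,\tau}\,(n\log^2n)^{-2(\tau-1)/(3\tau)} .
$$
*The exponent $2(\tau-1)/(3\tau)$ is smaller than $1/2$.*

**Remark.** An unbiased estimator with uniformly bounded variance gives the rate $n^{-1/2}$ by averaging. Hence no such estimator exists on a Lipschitz ball when $N<3j$, and none exists on the ball $\|X'\|_{L^\tau}\le L$ for any $N$ when $\tau<4$. Both numbers in Theorem 3.1 are therefore sharp. Bounded variation alone does not even permit uniform consistency, because a loop can be traversed in an arbitrarily short time.

**Proof Sketch of Theorems 3.3 and 3.4.** Loops of duration $h$ contribute a total area of order $h$. This contribution can be estimated with variance of order $1$ from three points, and with variance of order $h^{-1}$ from two. Order $p$ involves products of at most $j$ such contributions. For the upper bound, we give two points to each factor and assign the $N-2j$ remaining points to the finest scales. For the lower bound, we hide loops in $j$ separate windows and ask for the product of their orientations. A random background with components at all scales masks the orientation.

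### 3.5 Robustness to the Design and Risk Convergence

Because signatures are invariant under reparametrization, time can be measured in ranks. Pool the $M=nN$ sampling times as $g_1<\dots<g_M$, and put $g_0=0$ and $g_{M+1}=1$. Let $x_i$ be the piecewise linear path with $x_i(k/(M+1))=\widetilde X_i(g_k)$. Given the pooled times, $x_i$ is observed on a uniformly random $N$-subset of the grid, whatever the density $f$.

This subset yields $N$ independent uniform draws as follows. List its points in random order. When $k$ distinct points have been used, repeat a uniformly chosen one of them with probability $k/M$, and otherwise take the next point on the list. For any block of at least $3j$ draws, the *block estimate* is the average of the estimator in Theorem 3.1 over disjoint groups of $3j$ draws. Let $\overline S_i$ be the block estimate from all $N$ draws of subject $i$.

For model (1), put $\theta=(\beta,\gamma)$, $B_{p,r}=\{\|\theta\|_1\le r\}$ and $\ell(y,\eta)=-y\eta+\log(1+e^\eta)$. The complete-data empirical risk is
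$$
\mathcal R_n(\theta)=\frac1n\sum_i\ell\big(y_i,\theta^\top(S_p(\widetilde X_i),z_i)\big).
$$
We estimate it by the classical device of multiplying independent unbiased copies to estimate powers (Halmos, 1946).

Let $K=1+\lceil2\log n/\log N\rceil$. From each subject's draws, form blocks $0$ and $1$ of size $\lfloor N/3\rfloor$ and blocks $2,\dots,K$ of size $\lfloor N/(3K)\rfloor$. Let $\Psi_0$ be the feature vector given by interpolation on block $0$. Let $\Psi_a$ be the feature vector given by the block estimate from block $a\ge1$. Let $\mathcal G$ be the event that block $0$ has mesh at most $N^{-1/2}$ in rank time. Its probability $\pi_0$ depends only on $(M,N)$. The corrected risk $\widehat{\mathcal R}_n(\theta)$ is the average over subjects of
$$
\widehat\ell(\theta)=\frac{\mathbf 1_{\mathcal G}}{\pi_0}\sum_{k=0}^K\frac{\partial_\eta^k\ell(y,\theta^\top\Psi_0)}{k!}\prod_{a=1}^k\theta^\top(\Psi_a-\Psi_0).\tag{4}
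$$

**Theorem 3.5 (Unknown Design).** *Assume (A.1) and (A.2). Let $\mathbb E^*$ denote expectation given the pooled times and the complete data. On an event of probability at least $1-C/(nN)$, the following hold.*

1. *If $N\ge3j$, then $\mathbb E^*\big\|n^{-1}\sum_i(\overline S_i-S_p(\widetilde X_i))\big\|^2\le C/(nN)$.*
2. *If $N\ge C_0$ and $N\log N\ge C_0\log n$, then*
$$
\mathbb E^*\sup_{\theta\in B_{p,r}}\Big(|\widehat{\mathcal R}_n-\mathcal R_n|^2+\|\nabla\widehat{\mathcal R}_n-\nabla\mathcal R_n\|^2\Big)(\theta)\le\frac C{nN}.
$$

**Corollary 3.6 (Fitting and Order Selection).** *Let $n\to\infty$ under the conditions of Theorem 3.5(2).*

1. *Restrict $B_{p,r}$ to a set of features whose second moment matrix is nonsingular. Then the minimizers of $\widehat{\mathcal R}_n$ and $\mathcal R_n$ differ by $O_P((nN)^{-1/2})=o_P(n^{-1/2})$.*
2. *For each $k\le p$, minimize $\widehat{\mathcal R}_n$ over $B_{k,r}$ and add a penalty $a_kn^{-\rho}$, where $a_k$ is strictly increasing and $0<\rho<1/2$. With probability tending to one, the order with the least penalized risk is the smallest $k\le p$ at which the minimal population risk is lowest.*

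**Remark.** The penalty of Zeng and Jiang has the form in part 2. Neither part requires model (1) to be correct. The first part transfers any root-$n$ limit law for $(\beta,\gamma)$ from complete curves to curves with $C\log n/\log\log n$ points. By comparison, the worst-case bias of interpolated features falls below $n^{-1/2}$ only when $N$ is at least of order $\sqrt n$.

### 3.6 Implementation

The procedure of Section 3.5 has four steps.

1. Rank the pooled sampling times.
2. Convert the ranks of each subject into independent draws.
3. Evaluate (3) on groups of $3j$ draws and average within blocks.
4. Use these averages directly, or insert them in (4) and minimize.

**Algorithmic Complexity.** Each weight $w_\mu$ is a linear combination of functions $\mu^ke^{-c\mu}$. Such combinations are closed under products and integration, so (3) can be evaluated in closed form. For fixed $p$ and $d$, the first three steps cost one sort and $O(nN)$ further operations.

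## 4 Examples

**The Lévy Area from Three Points.** Let $x$ be planar, and let $\triangle(s,u,t)=\frac12\det(x_u-x_s,x_t-x_u)$ be the signed area of a triangle. Averaging (3) over the orderings of three uniform times $t_1<t_2<t_3$ gives
$$
\widehat A=\frac13\sum_i\triangle(0,t_i,1)+\frac16\sum_{i<k}\left[\frac{\triangle(0,t_i,t_k)}{t_k^2}+\frac{\triangle(t_i,t_k,1)}{(1-t_i)^2}\right]+\frac{\triangle(t_1,t_2,t_3)}{3(t_3-t_1)^3}.
$$
For $x_t=(t,t^2)$ we have $\triangle=\frac12(u-s)(t-u)(t-s)$. The four kinds of terms contribute $\frac1{12},\frac1{36},\frac1{36},\frac1{36}$ to the mean. These add up to the true area $\frac16$. Interpolation at the same points has mean $\frac2{15}$.

**Points per Curve.** Zeng and Jiang select orders $3$ and $4$ on their real datasets. The table gives the minimax exponent from Theorem 3.3 for these and nearby orders. An entry $0$ means that consistency is impossible.

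| Order | $N=1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ | $\ge9$ |
|---|---|---|---|---|---|---|---|---|---|
| $p=2,3$ | 0 | 1/3 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $p=4,5$ | 0 | 0 | 0 | 1/3 | 2/5 | 1/2 | 1/2 | 1/2 | 1/2 |
| $p=6,7$ | 0 | 0 | 0 | 0 | 0 | 1/3 | 3/8 | 3/7 | 1/2 |

## 5 Discussion

**Advantages of Random Sampling.** On a grid shared by all subjects, loops between the grid points are invisible however many curves are collected. With random times, the signature can be estimated without bias from a bounded number of points. Irregularity of this kind is useful, and interpolation does not exploit it.

**Signature Order Selection.** The truncation order is usually weighed against the number of subjects. Theorem 3.3 shows that the number of points per curve imposes a second limit. With $N$ points, the expected signature is identifiable exactly up to order $2\lfloor N/2\rfloor+1$. It is estimable at the root-$n$ rate exactly up to order $2\lfloor N/3\rfloor+1$.

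**Limitations and Future Work.** We assume that there is no measurement noise, that both endpoints are recorded, that the channels are observed together, and that the times are independent of the trajectory. The intermediate rates are proved for the uniform design and only up to logarithms. We have not determined the threshold for a single channel, and we make no optimality claim for the condition on $N$ in Theorem 3.5(2). We also report no numerical experiments. The weights in (3) are unbounded, so their finite-sample behavior deserves study.

## Appendix A. Proof of Theorem 3.1

Fix $a\le b$ in $I$. Define a measure $\mathfrak m$ on triples by $\int F\,d\mathfrak m=\mathbb E\sum_{\mathcal T(a,b)}F$. Thus $u$ is integrated against $\nu|_{(a,b)}$, $s$ against $\delta_a+\nu|_{(a,u)}$, and $t$ against $\delta_b+\nu|_{(u,b)}$.

Write $h=t-s$. In both designs, $\kappa_\lambda\le\lambda$ and $\nu((s,t))\ge h/2$ for every triple. Hence
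$$
W:=\int_0^\infty w_\lambda\,d\lambda\le\iota!\,(2/h)^{\iota+1}\le16h^{-3}.\tag{5}
$$

**Step 1: A refinement equation.** Let $\Pi_\lambda$ be the set of points in $(a,b)$ of a Poisson process with intensity $\lambda\nu$. For a bounded function $F$ of finite sets,
$$
\mathbb EF(\Pi_\lambda)=e^{-\lambda\nu((a,b))}\sum_{k\ge0}\frac{\lambda^k}{k!}\int_{(a,b)^k}F(\{u_1,\dots,u_k\})\,d\nu^{\otimes k}.
$$
Differentiating term by term gives
$$
\frac d{d\lambda}\mathbb EF(\Pi_\lambda)=\int_{(a,b)}\mathbb E\big[F(\Pi_\lambda\cup\{u\})-F(\Pi_\lambda)\big]\,\nu(du).\tag{6}
$$
Only the event $u\notin\Pi_\lambda$ contributes. On this event, let $s$ and $t$ be the neighbors of $u$ in $\Pi_\lambda\cup\{a,b\}$. The interval $(s,t)$ is empty with probability $e^{-\lambda\nu((s,t))}$, and an interior location is occupied with density $\kappa_\lambda$ relative to $\nu$. So $(s,u,t)$ is distributed according to $w_\lambda\,d\mathfrak m$. Given $(s,t)$, the points in $(a,s)$ and in $(t,b)$ form independent Poisson processes.

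Let $\Phi_\lambda(a,b)$ be the expected signature of the interpolant of $x$ on $\Pi_\lambda\cup\{a,b\}$. By (6) and concatenation,
$$
\Phi_\lambda(a,b)=\Gamma(a,b)+\int_0^\lambda\!\!\int w_\mu\,\Phi_\mu(a,s)\,D(s,u,t)\,\Phi_\mu(t,b)\,d\mathfrak m\,d\mu.\tag{7}
$$
As $\lambda\to\infty$, each level of $\Phi_\lambda(a,b)$ tends to that of the signature of $x|_{[a,b]}$, which we call $\Phi_\infty(a,b)$. In the continuous design this follows from (2). In the grid design, $\Pi_\lambda$ contains every grid point of $(a,b)$ with probability tending to one.

**Step 2: An energy bound.** Let $v_1,v_2,v$ be the mean velocities of $x$ on $[s,u]$, $[u,t]$ and $[s,t]$. Put $\alpha=(u-s)/h$ and $\bar\alpha=1-\alpha$, so that $v=\alpha v_1+\bar\alpha v_2$.

Apply (6) to $F(\pi)=\int_a^b\|(x^\pi)'\|^4$, which lies in $[0,\Lambda^4]$ by Jensen's inequality. Inserting $u$ increases $F$ by
$$
G=h\big(\alpha\|v_1\|^4+\bar\alpha\|v_2\|^4-\|v\|^4\big)\ge0.
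$$
Integration over $\lambda$ therefore gives
$$
\int WG\,d\mathfrak m\le\Lambda^4.\tag{8}
$$
Also,
$$
\alpha\|v_1\|^4+\bar\alpha\|v_2\|^4\ge\big(\alpha\|v_1\|^2+\bar\alpha\|v_2\|^2\big)^2=\big(\|v\|^2+\alpha\bar\alpha\|v_2-v_1\|^2\big)^2,
$$
so $G\ge2h\alpha\bar\alpha\|v\|^2\|v_2-v_1\|^2$.

**Step 3: The size of an insertion.** Put $P=x_u-x_s$ and $Q=x_t-x_u$. Their commutator is $[P,Q]=\alpha\bar\alpha h^2[v,v_2-v_1]$. Hence
$$
\|[P,Q]\|^2\le2\alpha^2\bar\alpha^2h^4\|v\|^2\|v_2-v_1\|^2\le h^3G/4 .
$$
Differentiating $e^{(1-\xi)(P+Q)}e^{\xi P}e^{\xi Q}$ in $\xi$ gives the identity
$$
D=\int_0^1\!\!\int_0^\xi e^{(1-\xi)(P+Q)}e^{(\xi-\zeta)P}\,[P,Q]\,e^{\zeta P}e^{\xi Q}\,d\zeta\,d\xi .
$$
The norms of the four exponents add up to at most $\|P\|+\|Q\|\le\Lambda$. Thus $\|D^l\|\le\frac12\|[P,Q]\|\Lambda^{l-2}/(l-2)!$. By (5), $W\|D^l\|^2\le G\Lambda^{2l-4}/((l-2)!)^2$. Now (8) yields
$$
\Big(\int W^2\|D^l\|^2\,d\mathfrak m\Big)^{1/2}\le\frac{\Lambda^l}{(l-2)!}.\tag{9}
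$$

**Step 4: Induction on the level.** We may assume $\Lambda>0$. Let $\sigma_k$ be the supremum of $\Lambda^{-k}(\mathbb E\|\widehat S^k_\lambda(a,b)\|^2)^{1/2}$ over $\lambda,a,b$.

Given $U_1,U_2,U_3$, the two outer factors in (3) are independent. By Minkowski's inequality, the integral in (3) has conditional $L^2$ norm at most $W\|D^l\|\sigma_i\sigma_{i'}\Lambda^{i+i'}$. Since $|\mathcal T|\le4$, the Cauchy–Schwarz inequality and (9) give
$$
\sigma_k\le\frac1{k!}+2\sum_{\substack{i+l+i'=k\\l\ge2}}\frac{\sigma_i\sigma_{i'}}{(l-2)!}.
$$
The partial sums $F_k=\sum_{i\le k}4^{-i}\sigma_i$ then satisfy $F_k\le e^{1/4}(1+F_{k-2}^2/8)$, with $F_{-2}=F_{-1}=0$. Since $\frac32e^{1/4}<2$, induction gives $F_k\le2$. Hence $\sigma_k\le2\cdot4^k$.

These bounds show that (3) and (7) converge absolutely at each level, including at $\lambda=\infty$. We may therefore take expectations in (3). By independence and induction on $k$, comparison with (7) gives $\mathbb E\widehat S^k_\lambda(a,b)=\Phi^k_\lambda(a,b)$. The choice $(\lambda,a,b)=(\infty,0,1)$ proves the theorem. ∎

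## Appendix B. Proof of Theorem 3.2

**Step 1: Construction.** If $N<6j(j+1)$, Theorem 3.1 already gives part 1. Otherwise, form groups $0,\dots,j$ of $\lfloor N/(j+1)\rfloor$ points each, and condition on group $0$.

Group $0$ divides $[0,1]$ into gaps $I_i$ of lengths $h_i$. Write the signature of $\widetilde X$ on $I_i$ as $\Gamma_i+R_i$, where $\Gamma_i$ is the signature of the chord. Then $R_i$ vanishes at levels $0$ and $1$, and $\sum_i\|R_i\|\le C$.

Rescale $I_i$ to $[0,1]$ and apply Theorem 3.1 with $\Lambda\le(L+1)h_i$. For $2\le l\le p$, symmetrizing and subtracting the chord gives an observable symmetric function $\mathcal K_i^l$ on $I_i^{m_l}$. Its average is $R_i^l$, and the average of its squared norm is at most $Ch_i^{2l}$.

Extend $h_i^{-m_l}\mathcal K^l_i$ by zero to $[0,1]^{m_l}$. Let $\widehat R^l_{i,a}$ be the U-statistic with this kernel computed from group $a\ge1$, so that $\mathbb E\widehat R_{i,a}=R_i$.

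Expand $S_p=\prod_i(\Gamma_i+R_i)$. Each nonzero term has at most $j$ factors $R_i$. Replace the $a$-th such factor by $\widehat R_{i,a}$, and call the resulting sum $\check S_p$. It is unbiased because the groups are independent.

**Step 2: Linear terms.** Let $T_i$ be fixed linear maps of norm at most one. Then $\sum_iT_i\widehat R^l_{i,a}$ is a U-statistic. By the variance formula of Hoeffding (1948), its variance is at most $C\sum_{k=1}^{m_l}N^{-k}\zeta_k$. Here $\zeta_k$ is the second moment of the kernel after all but $k$ arguments are integrated out.

That integrated kernel is supported on the disjoint cubes $I_i^k$. Jensen's inequality on each cube gives $\zeta_k\le C\sum_ih_i^{2l-k}$. Therefore
$$
\mathbb E\Big\|\sum_iT_i(\widehat R_{i,a}-R_i)\Big\|^2\le V:=C\sum_{l=2}^p\sum_{k=1}^{m_l}N^{-k}\sum_ih_i^{2l-k}.\tag{10}
$$
Since $2l-k\ge1$, we have $V\le C$. The same calculation with $\|\mathcal K_i^l\|$ in place of $\mathcal K^l_i$ shows that $Y_a=\sum_i\|\widehat R_{i,a}\|$ satisfies $\mathbb EY_a^2\le C$.

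**Step 3: Products.** Telescope $\check S_p-S_p$ by replacing one group at a time. This produces a bounded number of sums $\sum_iT_i(\widehat R_{i,a}-R_i)$. In each sum, the maps $T_i$ are independent of group $a$ and have norm at most $C\prod_{1\le b<a}Y_b$. By (10), the mean squared error given group $0$ is at most $CV$.

Uniform spacings satisfy $\mathbb E\sum_ih_i^m\le C_mN^{1-m}$ for integers $m\ge1$. Hence $\mathbb EV\le C\sum_{l=2}^pN^{1-2l}\le CN^{-3}$. This proves part 1.

**Step 4: Lower bounds.** Part 2 is Bakhvalov's argument. Let the first channel consist of $2N$ adjacent tents of equal width, with slope $L$ and independent random signs. At least $N$ tents are unobserved, and each has integral $\pm L/(16N^2)$. So the signature coordinate $\int X^1_t\,dt$ has conditional variance at least $cN^{-3}$ given the data.

For part 3, put $\varpi=2\pi(N+1)$. Let the first two channels be a translate of $L\varpi^{-1}(\cos\varpi t,\sin\varpi t)$. The area of this closed path is $L^2/(2\varpi)$. An inscribed closed polygon with $N+1$ edges has area at most $(N+1)L^2/(2\varpi^2)=L^2/(4\pi\varpi)$. The difference is at least $c/N$. ∎

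## Appendix C. Proof of Theorem 3.3: Upper Bounds

For $N\ge3j$, average the estimators of Theorem 3.1 over subjects. It remains to treat $N=2j+k_0$ with $0\le k_0<j$. Fix one path $x=\widetilde X$.

**Step 1: Expansion over trees.** Substitute (7) into itself repeatedly. Each factor $D$ has level at least two, so the process ends and writes $S_p(x)$ as a finite sum indexed by binary trees with $m\le j$ nodes.

A node $v$ carries a triple $(s_v,u_v,t_v)$ of width $h_v$. Each of $s_v$ and $t_v$ is either a new integration variable or is inherited. An inherited endpoint equals $0$, $1$ or a variable of an ancestor. We fix these choices along with the tree. The new variables of $v$, which always include $u_v$, are called its *own* variables. Let $o_v\in\{1,2,3\}$ be their number. Apart from $v$, only descendants of $v$ can have an own variable of $v$ in their triples.

Number the nodes from left to right and integrate out the intensities. Each term becomes
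$$
\int\Omega\;\Gamma(0,s_1)D(s_1,u_1,t_1)\Gamma(t_1,s_2)\cdots D(s_m,u_m,t_m)\Gamma(t_m,1),\tag{11}
$$
where the integral is over all own variables. The weight $\Omega$ contains the ordering constraints and does not depend on $x$. By (5), $0\le\Omega\le C\prod_vh_v^{-o_v}$.

**Step 2: Reduction to two-point factors.** Put
$$
\omega(s,t)=e^{x_s}\Gamma(s,t)e^{-x_t}-1,\qquad\partial\omega(s,u,t)=\omega(s,u)+\omega(u,t)-\omega(s,t).
$$
The tensor $\omega$ vanishes at levels $0$ and $1$, and $\|\omega(s,t)\|\le C(t-s)$. Moreover,
$$
e^{x_s}D(s,u,t)e^{-x_t}=\partial\omega(s,u,t)+\omega(s,u)\omega(u,t).
$$
Since $\|D\|\le C(t-s)^2$, both terms on the right have norm at most $C(t-s)^2$.

Insert $e^{-x}e^{x}$ between consecutive factors of (11), and set aside the bounded observed factor $e^{x_1}$ on the right. Each $\Gamma$ becomes $1+\omega$, and each $D$ becomes $\partial\omega+\omega\omega$. Now expand the product. In each monomial, call a factor $\omega$ that comes from a chord a *link*. Call a node *linear* if it contributes $\partial\omega$, and *quadratic* otherwise. The monomial vanishes after truncation at level $p$ unless
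$$
\#\text{links}+\#\text{linear nodes}+2\,\#\text{quadratic nodes}\le j.\tag{12}
$$

**Step 3: Truncation of scales.** Cut each monomial into pieces on which $H_v/2<h_v\le H_v$ for every node, where $H_v\in\{1,\frac12,\frac14,\dots\}$. Absorb these restrictions into $\Omega$.

Given the variables of its ancestors, the own variables of $v$ range over a set of volume at most $H_v^{\min(o_v,2)}$. Indeed, if $o_v\le2$, they all lie on one side of an inherited endpoint and within $H_v$ of it. If $o_v=3$, the same holds for $u_v$ and $t_v$ once $s_v$ is fixed.

A piece therefore has norm at most $C\prod_vH_v$. For $0<\delta<1$, discard the pieces with $\prod_vH_v<\delta$. Their total norm is at most $C\delta\log^j(2/\delta)$. At most $C\log^j(2/\delta)$ pieces remain.

**Step 4: Allocation of points.** Fix a remaining piece with $m'$ linear nodes. Call the $\min(k_0,m')$ linear nodes with the smallest $H_v$ *protected*.

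We build a set $\mathcal U$ of variables at which the path must be evaluated. First put the arguments of all links in $\mathcal U$. Then visit the nodes, taking descendants before ancestors, and apply the following rule.

- If a node is quadratic, is protected, or already has an own variable in $\mathcal U$, keep its factor and add its arguments to $\mathcal U$.
- Otherwise *split* the node. Treat the three terms of $\partial\omega$ separately, and for each term add only its two arguments to $\mathcal U$.

The points $0$ and $1$ are observed and are not counted. A link or an unprotected linear node adds at most two variables. A protected or quadratic node adds at most three. By (12), $|\mathcal U|\le2j+k_0=N$.

The piece has become a sum of at most $3^j$ terms of the form $\int\Omega F$. In each term, $F$ evaluates the path only at $0$, $1$ and the variables in $\mathcal U$. Let $\mathcal K$ be $F$ times the integral of $\Omega$ over the variables outside $\mathcal U$. Evaluating $\mathcal K$ at $|\mathcal U|$ of the sampling times gives an unbiased estimate of the term.

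**Step 5: Variance.** We use $\|\mathcal K\|_{L^2}^2\le\|\mathcal K\|_{L^\infty}\|\mathcal K\|_{L^1}$. In the bound for $\|F\|$, an unsplit node contributes $CH_v^2$, a split node contributes $CH_v$, and a link contributes $C$.

Suppose that $v$ is split and $o_v=3$. Its omitted variable was not in $\mathcal U$ when $v$ was visited. It is never added later, because all links and all descendants of $v$ were handled earlier. This variable lies within $H_v$ of a variable in $\mathcal U$. Integrating it out therefore gains a factor $CH_v$ in the $L^\infty$ bound.

Combining this with the volumes in Step 3, each node contributes the following factors, up to constants.

| Node | $L^\infty$ bound | $L^1$ bound | Product |
|---|---|---|---|
| unsplit | $H_v^{2-o_v}$ | $H_v^{2-o_v+\min(o_v,2)}$ | $\le1$ |
| split, $o_v\le2$ | $H_v^{1-o_v}$ | $H_v$ | $\le1$ |
| split, $o_v=3$ | $H_v^{-1}$ | $1$ | $H_v^{-1}$ |

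If $m'\le k_0$, no node is split. Otherwise the split nodes are among the $m'-k_0$ linear nodes with the largest scales. The scales of all linear nodes have product at least $\delta$. So the largest $m'-k_0$ of them have product at least $\delta^{1-k_0/m'}\ge\delta^{1-k_0/j}$. In both cases,
$$
\|\mathcal K\|_{L^2}^2\le C\delta^{-(1-k_0/j)}.
$$

Add the estimates of all remaining terms, multiply by $e^{x_1}$, and average over subjects. The root mean squared error is at most
$$
C\log^j(2/\delta)\,\big(\delta+n^{-1/2}\delta^{-(1-k_0/j)/2}\big).
$$
The choice $\delta=n^{-j/(3j-k_0)}=n^{-j/(5j-N)}$ gives the claim. ∎

## Appendix D. Proof of Theorem 3.3: Lower Bounds, and Proof of Theorem 3.4

For two laws with densities $f_+$ and $f_-$, put
$$
\mathsf H^2=\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2,\qquad\Delta=\int\frac{(f_+-f_-)^2}{f_++f_-}.
$$
Then $\mathsf H^2\le\Delta\le2\mathsf H^2$. We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If the laws of one subject's data satisfy $n\mathsf H^2\le1/4$, then the minimax error is at least a quarter of the distance between the two targets.

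For $N\ge3j$, mix two paths with different signatures, using weights $1/2$ under one law and $1/2\pm c/\sqrt n$ under the other. This gives the lower bound in part 3. The other cases use the following construction in the first two channels.

**Step 1: Hidden loops.** Divide $[0,1]$ into $j$ equal windows, and call the middle third of each window its *core*. Fix an integer $J\ge1$ and consider the dyadic subintervals $I$ of a core, of generations $0,\dots,J$. Those of generation $J$ are called *cells* and have length $h=2^{-J}/(3j)$.

Put $\varphi_I(t)=(|I|-\operatorname{dist}(t,I))_+$. Let the vectors $\xi_I$ be i.i.d. with a density $g$ supported in the unit disc, where $\sqrt g$ is Lipschitz. The background path in the window is
$$
\frac1{J+1}\sum_I\xi_I\varphi_I(t).
$$
It vanishes at the ends of the window. It is $2$-Lipschitz, because at almost every time at most two functions $\varphi_I$ of each generation have nonzero slope.

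Let $\chi:[0,1]\to\mathbb R^2$ run once around a circle at unit speed, with $\chi(0)=\chi(1)=0$ and area $a_0>0$. Given a sign $\epsilon$, add to the background the loop $hO\chi((t-t_0)/h)$ on each cell $[t_0,t_0+h]$. Here $O$ is uniform among the orthogonal matrices of determinant $\epsilon$, independently for each cell. Call the resulting law $P^\epsilon$. Its paths are $3$-Lipschitz. Multiplying them by $L/3$ changes only constants.

Each loop has area $\epsilon a_0h^2$. The cross terms between the loops and the background have mean zero, since $\mathbb EO=0$. So the area $A_i$ in window $i$ satisfies $\mathbb E^+A_i-\mathbb E^-A_i=2a_0h/(3j)$.

Define $Q^\pm$ by drawing $(\epsilon_1,\dots,\epsilon_j)$ uniformly subject to $\prod_i\epsilon_i=\pm1$, and then drawing window $i$ independently from $P^{\epsilon_i}$. Then
$$
Q^+\pm Q^-=2^{1-j}\bigotimes_{i=1}^j(P^+\pm P^-).\tag{13}
$$
The total area is $A=\sum_iA_i$. In the expansion of $A^j$, every monomial that omits some $A_i$ integrates to zero against $Q^+-Q^-$. Hence
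$$
\mathbb E_{Q^+}A^j-\mathbb E_{Q^-}A^j=2^{1-j}j!\,\big(2a_0h/(3j)\big)^j.
$$
Since $A^j$ is linear in $S^{2j}$, the expected signatures differ by at least $ch^j$.

**Step 2: Information in one window.** Fix the sampling times in a window, and let $\mathsf H^2$ compare the observed values under $P^+$ and $P^-$. In each cell we couple the two laws by $O^-=O^+R$, where $R$ is a reflection chosen according to the times.

If the cell contains one time, choose $R$ to fix the corresponding value of $\chi$. The observations in that cell then agree. In particular, $\mathsf H^2=0$ if no cell contains two times.

Suppose next that one cell contains exactly two times and every other cell contains at most one. In that cell, choose $R$ to fix the difference of the two values of $\chi$. Changing the sign then translates both observations by the same vector $b$, with $\|b\|\le2h$.

Call a dyadic interval $I$ containing this cell *free* if $\varphi_I$ vanishes at all other sampling times. If $I$ is free, changing the sign has the same effect on the data as shifting $\xi_I$ by $(J+1)b/|I|$. The vector $b$ is independent of $\xi_I$. Condition on everything except $\xi_I$, and use the data-processing inequality and the regularity of $\sqrt g$. This gives
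$$
\mathsf H^2\le CJ^2h^2/|I|^2.\tag{14}
$$

We now average over the times, given that $k$ of them fall in the window.

- If $k\le1$, then $\mathsf H^2=0$.
- If $k=2$, the two times share a cell with probability at most $Ch$. The core is then free, so $\mathbb E\mathsf H^2\le CJ^2h^3$.
- If $3\le k\le N$, then $\mathbb E\mathsf H^2\le CJ^2h^2$.

To prove the last bound, note first that the probability of three times in one cell, or of two cells with two times each, is at most $Ch^2$. In the remaining case with one pair, let $\mathsf d$ be the distance from its cell to the nearest other time in the window. Every dyadic interval that contains the cell and has $2|I|\le\mathsf d$ is free. If $\mathsf d\ge2h$, one such interval has $|I|\ge\mathsf d/4$. Thus (14) gives $\mathsf H^2\le CJ^2\min(1,h^2/\mathsf d^2)$. A given pair shares a cell with probability at most $Ch$. Summing over the other times shows that the mean of $\min(1,h^2/\mathsf d^2)$ is at most $Ch$. The bound follows.

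**Step 3: Combining the windows.** Given all the times, (13) implies $\Delta=2^{1-j}\prod_i\Delta_i$, where $\Delta_i$ compares $P^+$ and $P^-$ in window $i$. Given the number of times in each window, the factors $\Delta_i$ are independent.

If $N<2j$, some window contains at most one time, so $\Delta=0$. Taking $J=1$ proves part 1.

If $2j\le N<3j$, the product vanishes unless every window contains at least two times. In that case at least $3j-N$ windows contain exactly two. Hence the laws of one subject's data satisfy
$$
\mathsf H^2\le CJ^{2j}h^{2j+(3j-N)}=CJ^{2j}h^{5j-N}.
$$
Take the smallest $J$ for which the right side is at most $1/(4n)$. Then $J\le C\log n$ and $h^j\ge c(n\log^{2j}n)^{-j/(5j-N)}$. Since $5j-N\ge2j$, this proves part 2. ∎

**Proof of Theorem 3.4.** Put $\alpha=1-1/\tau>1/2$. Use one window, and place a loop $h^\alpha O\chi((t-t_0)/h)$ in a single cell. Take as background $(J+1)^{-1}\sum_I|I|^{\alpha-1}\xi_I\varphi_I$, where the sum is over the $J+1$ dyadic intervals that contain this cell.

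Since $(\alpha-1)\tau=-1$, the derivative of the loop has $L^\tau$ norm $1$, and that of the background has norm at most $2$. We rescale by $L/3$ as before. The mean areas under the two signs differ by $ch^{2\alpha}$.

The cell contains three or more times with probability at most $C_Nh^3$. It contains a given pair with probability $h^2$. For exactly two times, the coupling of Step 2 gives
$$
\mathsf H^2\le CJ^2\min\big(1,(h/\mathsf d)^{2\alpha}\big),
$$
where $\mathsf d=1$ if there is no other time. Because $2\alpha>1$, the mean of this minimum is at most $C_{N,\tau}h$. Altogether, $\mathsf H^2\le C_{N,\tau}J^2h^3$. Choosing $h$ of order $(n\log^2n)^{-1/3}$ proves the theorem. ∎

## Appendix E. Proof of Theorem 3.5 and Corollary 3.6

**Step 1: The pooled grid.** Each gap $g_{k+1}-g_k$ is at most $f_0^{-1}$ times the corresponding spacing of a uniform sample. These spacings are distributed as $e_k/\sum_le_l$, with $M+1$ independent standard exponential variables $e_k$. Chebyshev's inequality for $\sum e_k$ and $\sum e_k^4$ shows that
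$$
(M+1)^3\sum_k(g_{k+1}-g_k)^4\le C
$$
with probability at least $1-C/M$. We work on this event. It implies $\|x_i'\|_{L^4}\le C$ for every $i$. By (2) and the Cauchy–Schwarz inequality, it also implies
$$
\|S_p(x_i)-S_p(\widetilde X_i)\|\le C/M.\tag{15}
$$

**Step 2: Dependence between subjects.** Under $\mathbb E^*$, any two subjects occupy a uniformly random pair of disjoint $N$-subsets of the grid. The normalized adjacency matrix of the Kneser graph of such pairs has eigenvalues
$$
(-1)^k\binom{M-N-k}{N-k}\Big/\binom{M-N}N,\qquad0\le k\le N,
$$
where $k=0$ corresponds to the constant functions (Lovász, 1979). For $k\ge1$, their absolute values are at most $N/(M-N)=1/(n-1)$.

The auxiliary randomizations are independent across subjects. So if $Y_i$ depends only on the draws of subject $i$, the correlation of $Y_i$ and $Y_{i'}$ is at most $1/(n-1)$ in absolute value for $i\ne i'$. Summing the covariances gives
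$$
\operatorname{Var}^*\Big(\sum_iY_i\Big)\le2\sum_i\operatorname{Var}^*(Y_i).\tag{16}
$$
This extends coordinatewise to vector-valued and complex-valued statistics.

By Theorem 3.1, a block estimate from $b\ge3j$ draws is unbiased for $S_p(x_i)$ and has variance at most $C/b$. Together with (15) and (16), this proves part 1.

**Step 3: The corrected loss.** Fix a subject and put $\Psi=(S_p(x_i),z_i)$. The vectors $\Psi$, $\Psi_0$ and $(S_p(\widetilde X_i),z_i)$ are uniformly bounded. Choose a bounded complex neighborhood $\mathcal O$ of $B_{p,r}$ on which their products with $\theta$ have imaginary part at most $1$ in absolute value. The function $\ell(y,\cdot)$ is holomorphic for $|\operatorname{Im}\eta|<\pi$. Cauchy's estimate therefore gives
$$
|\partial_\eta^k\ell(y,\theta^\top\Psi_0)|/k!\le C2^{-k}\qquad(\theta\in\mathcal O).
$$

If $\mathcal G$ fails, block $0$ misses one of at most $2\sqrt N$ fixed intervals of length $1/(2\sqrt N)$. Hence $1-\pi_0\le2\sqrt Ne^{-c\sqrt N}\le C/N$, and $\pi_0\ge1/2$ when $C_0$ is large.

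Condition on block $0$ and suppose that $\mathcal G$ holds. By (2), $\delta=\theta^\top(\Psi-\Psi_0)$ satisfies $|\delta|\le CN^{-1/2}\le N^{-1/4}$. The variables $\xi_a=\theta^\top(\Psi_a-\Psi_0)$ are independent with mean $\delta$. So the sum in (4) has as its mean the Taylor polynomial of degree $K$, and
$$
|\mathbb E^*\widehat\ell(\theta)-\ell(y,\theta^\top\Psi)|\le CN^{-(K+1)/4}\le C(nN)^{-1/2}.
$$

The hypotheses give $K\le4N/C_0$, so every block has at least $\lfloor C_0/12\rfloor$ draws. For large $C_0$, every $\xi_a$ thus has conditional $L^2$ norm at most $1$, while $\xi_1$ has norm at most $CN^{-1/2}$. Every term of (4) with $k\ge1$ contains $\xi_1$. Summing the geometric series and using $1-\pi_0\le C/N$, we obtain
$$
\mathbb E^*|\widehat\ell(\theta)-\ell(y,\theta^\top\Psi)|^2\le C/N .
$$

**Step 4: Uniformity.** Put $Z=\widehat{\mathcal R}_n-\mathcal R_n$. Step 3, (15) and (16) give $\mathbb E^*|Z(\theta)|^2\le C/(nN)$ for every $\theta\in\mathcal O$. The function $Z$ is holomorphic, so the mean value property and Cauchy's estimate give
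$$
\sup_{B_{p,r}}\big(|Z|^2+\|\nabla Z\|^2\big)\le C\int_{\mathcal O}|Z|^2 .\tag{17}
$$
Taking expectations proves part 2. ∎

**Proof of Corollary 3.6.** In part 1, with probability tending to one, $\mathcal R_n$ is $\kappa$-strongly convex on the restricted ball for some fixed $\kappa>0$. Let $\widehat\theta$ and $\widetilde\theta$ minimize $\widehat{\mathcal R}_n$ and $\mathcal R_n$ there. Then
$$
\tfrac\kappa2\|\widehat\theta-\widetilde\theta\|^2\le\mathcal R_n(\widehat\theta)-\mathcal R_n(\widetilde\theta)\le Z(\widetilde\theta)-Z(\widehat\theta)\le\|\widehat\theta-\widetilde\theta\|\sup_{B_{p,r}}\|\nabla Z\|.
$$
The claim follows from Theorem 3.5, whose hypotheses force $N\to\infty$.

For part 2, apply (17) to $\mathcal R_n-\mathbb E\mathcal R_n$. With Theorem 3.5, this shows that $\widehat{\mathcal R}_n$ is uniformly within $O_P(n^{-1/2})$ of the population risk. Let $k^*\le p$ be the smallest order at which the minimal population risk is lowest. An order below $k^*$ loses a fixed positive amount of risk. An order above $k^*$ has the same minimal risk and pays an extra penalty of order $n^{-\rho}$, which dominates $n^{-1/2}$. Hence $k^*$ is selected with probability tending to one. ∎
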